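# Finite-Step Adversarial Training is Rarely a Form of Regularization and Has a Sharp Convergence Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when adversarial training with a randomly started $k$-step attack descends a regularized objective. We work in the regime where Roth, Kilcher and Hofmann identify the attack with the power method for the $(p,q)$ operator norm of the Jacobian, $p,q\in\{1,2,\infty\}$. We prove that the mean update is the gradient of some regularizer if and only if $p=q=2$ and either $k=\infty$ or the loss is logarithmic. For the usual losses, training can oscillate forever on a least-squares problem, even with an infinitesimal learning rate. For $p=q=2$ and the squared loss we locate the transition. If $r$ is the smaller dimension of the Jacobian, the number of attack steps needed for convergence on all strongly convex problems is
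$$\tfrac1{16}\big(\log r-\log\log r+O(1)\big)^2 .$$

## 1 Introduction

Adversarial training perturbs each input with an attack, freezes the perturbation, and takes a gradient step on the resulting loss [13]. Roth, Kilcher and Hofmann [17] showed that, for small perturbations, large attack steps and an $\ell_q$ loss on the logits, the $\ell_p$ attack is the power method for the $(p,q)$ operator norm of the network's Jacobian. With an exact maximizer, training therefore penalizes this norm.

The attack that is actually run starts at a random point and stops after $k$ steps. What does it regularize? One would expect a smoothed operator norm that sharpens as $k$ grows. But the law of the perturbation depends on the model, and the update ignores this dependence, so there need not be any regularizer. Our contributions are as follows.

- We classify the norms, losses and step counts for which a regularizer exists. For finite $k$ there is a single case, $p=q=2$ with a logarithmic loss. It penalizes the logarithm of a norm within a factor $4^{1/(4k+2)}$ of the Schatten-$(4k+2)$ norm.
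- For the loss in the theorem of [17], no finite number of attack steps guarantees convergence of training, for any of the nine pairs $(p,q)$.
- Our main result is a threshold for $p=q=2$ and the squared loss: $k$ steps guarantee convergence exactly up to dimension $r=\Theta(\sqrt k\,e^{4\sqrt k})$. Beyond it there are periodic orbits.
- For $p=q=2$, shrinking the perturbation by a scalar computed from the attack's own normalizers gives an exact convex regularizer for every $k$.

## 2 Related Work

The power method for general operator norms is due to Boyd [4]. Miyato et al. [14] use a randomly started power iteration as an attack. The theorem of [17] equates the two iterations and the two exact objectives. Our results are consistent with it and concern the passage from iteration to objective. They apply equally to explicit operator norm regularization with a frozen, randomly started power iterate.

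Freezing the perturbation is usually justified by Danskin's theorem [13]. Latorre et al. [11] point out the limits of this justification when the maximizer is not unique. Zuo et al. [19] observe that freezing drops a term from the gradient of the $k$-step loss, and restore it by unrolling. That leaves open whether the frozen update is the gradient of another function.

Existing guarantees for inexact attacks give stationarity up to the attack error, under local strong concavity [18], or bound the loss against the attack that was used [7]. They do not give convergence of the parameters. Performative prediction gives convergence when the induced distribution shift is small relative to the strong convexity [15]. Our condition depends only on $k$ and $r$. Non-convergence of adversarial training is known for alternating best responses [2], and persistent oscillation of the loss is known for constant learning rates [6]. Both occur with exact attacks. Our oscillations come from the attack and occur in continuous time.

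Kuczyński and Woźniakowski [10] show that $k$ randomly started power iterations have expected relative error $O(\log r/k)$. So order $\log r$ steps estimate the spectral norm well, whereas we find that training against the estimate needs order $\log^2r$. Our leading constant comes from a quantity akin to the variance of the surprisal, whose maximum on $r$ points Reeb and Wolf [16] showed to be about $\frac14\log^2r$. The random start lowers this maximum, which accounts for the $\log\log r$ term.

## 3 Background

**Notation.** Let $f:\mathbb R^n\to\mathbb R^d$ be the logits of a piecewise linear model and $J$ its Jacobian at $x$. Throughout, $r=\min(n,d)\ge2$, $p,q\in\{1,2,\infty\}$ and $1/p+1/p^*=1$. The singular values of $J$ are $\sigma\in\mathbb R^r$, and $\|J\|_{S_s}=\|\sigma\|_s$. Put $\psi_2(z)=z/\|z\|_2$ and $\psi_1(z)=\operatorname{sign}(z)$, with $\operatorname{sign}(0)=0$. Let $\psi_\infty(z)$ be the average of $\operatorname{sign}(z_i)e_i$ over the indices maximizing $|z_i|$.

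**The attack.** Suppose the $\ell_p$ ball of radius $\epsilon$ around $x$ lies in one linear region and the attack step size tends to infinity. By [17, Theorem 1], the attack returns $x+\epsilon v_k$, where $v_0$ is uniform on the unit $\ell_p$ ball and
$$u_j=\psi_q(Jv_{j-1}),\qquad v_j=\psi_{p^*}(J^\top u_j).\tag{1}$$

**The mean update.** The adversarial loss is $h(\|f(x+\epsilon v_k)-f(x)\|_q/\epsilon)=h(\|Jv_k\|_q)$, where $h\in C^2(0,\infty)$ and $h'>0$. The attack does not depend on $h$. The theorem of [17] uses the *norm loss* $h(t)=t$, and its sum-of-squares regularizer uses the *squared loss* $h(t)=t^2/2$. Differentiating in $J$ with $v_k$ frozen and averaging over $v_0$ gives
$$G_k(J)=\mathbf E\big[h'(\|Jv_k\|_q)\,u_{k+1}v_k^\top\big].\tag{2}$$
This is finite for $J\ne0$ and $k\ge1$. Indeed, with $y=Jv_{k-1}$, the gain $\|Jv_k\|_q\ge\|J^\top u_k\|_{p^*}\ge\|y\|_q/\|J^+y\|_p$ is bounded away from zero. We write $G_\infty(J)$ for a limit point of $G_k(J)$. The limit exists wherever we evaluate it.

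**The training flow.** To study convergence we take linear models $f_\theta(x)=J_\theta x$, with $\theta\mapsto J_\theta$ linear and injective. Given a differentiable clean loss $\mathcal L$ and a weight $\lambda>0$, the mean dynamics of training are
$$\dot\theta_i=-\partial_i\mathcal L(\theta)-\lambda\,\langle G_k(J_\theta),\partial_iJ_\theta\rangle.\tag{3}$$
Solutions are absolutely continuous curves satisfying Eq. 3 almost everywhere. For the squared loss $G_k(0)=0$. For the norm loss, $G_k(0)$ may be any subgradient of the operator norm at $0$.

A *two-parameter least-squares problem* has $\theta\in\mathbb R^2$ and $\mathcal L(\theta)=\frac12\mathbf E\|f_\theta(x)-f_{\theta^*}(x)\|_2^2$ with $x\sim\mathcal N(0,I)$. With an exact attack and either loss, training on such a problem minimizes a strongly convex function and converges.

## 4 Finite-Step Adversarial Training is Rarely a Form of Regularization

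### 4.1 When a Regularizer Exists

We say that $G_k$ *has the regularizer* $R$ if $R(B)-R(A)=\int\langle G_k(J),dJ\rangle$ along every piecewise smooth path from $A$ to $B$ avoiding $0$. This is the usual notion of a conservative field, cf. [3]. It allows nonsmooth and nonconvex $R$.

For $s=4k+2$ and a standard Gaussian $g\in\mathbb R^r$, define
$$N_g(\sigma)=\Big(\sum_i\sigma_i^sg_i^2\Big)^{1/s},\qquad \|J\|_{[k]}=\exp\mathbf E\log N_g(\sigma).$$

> **Theorem 1.** For $1\le k\le\infty$, the update $G_k$ has a regularizer if and only if $p=q=2$ and either $k=\infty$ or $h(t)=c_1\log t+c_0$.
>
> For $p=q=2$, finite $k$ and $h=\log$, the regularizer is $\log\|J\|_{[k]}$. The function $\|\cdot\|_{[k]}$ is a norm, and
> $$4^{-1/s}\|J\|_{S_s}\le\|J\|_{[k]}\le\|J\|_{S_s}.$$
> On matrices of rank at most two it is a constant multiple of the Schatten-$(2k+1)$ norm.

For the eight other pairs $(p,q)$, even running the attack to convergence does not help. It ends at a random local maximizer, and the probabilities of these maximizers vary with $J$.

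### 4.2 Training with the Norm Loss

Without an objective to descend, training can circulate.

> **Theorem 2.** Take the norm loss and any $1\le k\le\infty$ with $(p,q,k)\ne(2,2,\infty)$. There are a two-parameter least-squares problem and a weight $\lambda$ for which Eq. 3 has exactly one equilibrium. It is repelling, and every other solution is bounded and fails to converge.

### 4.3 A Threshold for the Squared Loss

A field $G$ is *monotone* if $\langle G(A)-G(B),A-B\rangle\ge0$ for all $A,B$. This is the property of convex gradients that makes training converge, and a field can have it without being a gradient. Set
$$k_*(r)=\tfrac1{16}\log^2r-\tfrac18\log r\,\log\log r .$$

> **Theorem 3 (Main Theorem).** There is an absolute constant $C_0$ such that the following holds for $p=q=2$, the squared loss and finite $k\ge1$.
>
> (i) If $k\ge k_*(r)+C_0\log r$, then $G_k$ is monotone on $\mathbb R^{d\times n}$. For every linear model, every $\mu$-strongly convex $\mathcal L$ and every $\lambda$, all solutions of Eq. 3 converge to a unique equilibrium at rate $e^{-\mu t}$.
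>
> (ii) If $k\le k_*(r)-C_0\log r$, then $G_k$ is not monotone. There are a two-parameter least-squares problem and a weight $\lambda$ for which every solution other than the unique equilibrium approaches a nonconstant periodic orbit.

Since $16k_*=(\log r-\log\log r)^2+O(\log r)$, the largest $r$ for which $G_k$ is monotone is $\Theta(\sqrt k\,e^{4\sqrt k})$. The extremal spectra have about $\log r$ large singular values above a flat bulk. The attack divides its energy about equally between the two groups.

### 4.4 Restoring a Convex Regularizer

For $p=q=2$, one training step computes the $2k+1$ gains
$$\|Jv_0\|_2\le\|J^\top u_1\|_2\le\|Jv_1\|_2\le\dots\le\|Jv_k\|_2=:\gamma .$$
Let $\bar\gamma\le\gamma$ be their geometric mean.

> **Proposition 4.** Let $h(t)=t^\beta/\beta$ with $\beta\in\{1,2\}$, and train on the frozen perturbation $\epsilon(\bar\gamma/\gamma)v_k$. For every finite $k\ge1$, the mean update has a regularizer equal to a positive multiple of $\mathbf E N_g(\sigma)^\beta$. This expectation is the $\beta$-th power of a norm lying between $\|J\|_{[k]}$ and $\|J\|_{S_{4k+2}}$.

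The rescaling needs no further passes through the network. It is a relative of Hutchinson's trace estimator [9], since $\mathbf E N_g^s=\operatorname{tr}(J^\top J)^{2k+1}$.

**In summary**, approximating the operator norm, descending an objective and converging are three different properties of adversarial training. For the squared Euclidean loss, the first takes order $\log r$ steps, the third takes order $\log^2r$, and the second fails for every finite $k$. All proofs are in the Appendix.

## 5 Examples

**An oscillating $\ell_\infty$ problem.** Take $(p,q)=(\infty,2)$, the norm loss, any $k\ge1$, and
$$f_\theta(x)=\tfrac12\big(z_1(x_1+x_2),\ z_2(x_1-x_2)\big),\qquad z=(2\theta_1+\theta_2,\ \theta_1+\theta_2).$$
By Section 7.4, the mean update in the coordinates $z$ is $(z_1|z_1|,z_2|z_2|)/\|z\|_2^2$. With $\lambda=100$ and target $z^*=(183,21)$, the equilibrium is $z=(3,1)$. The linearized flow there has trace $5/2$ and determinant $49/4$. By the proof of Lemma 4, training converges from no other starting point.

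**One step and a thousand classes.** Take $p=q=2$, the squared loss and $r=1000$. With blocks of sizes $4$ and $996$, Eq. 8 gives $\mathcal V>4.3$. The proof of Theorem 3(ii) needs only $\mathcal V>4k$, so one-step training has periodic orbits in this dimension.

## 6 Conclusion

We classified the cases in which the power method attack yields a regularizer, and found the number of steps at which the squared Euclidean loss converges without one. The results assume a fresh random start, a loss on the logits and the large-step regime of [17]. The oscillations are worst-case constructions that use a strong adversarial term and a non-orthogonal parametrization. We make no claim about their amplitude or how often they occur in deep networks.

## Broader Impact

This work is theoretical and proposes no stronger attack. It may help in diagnosing unstable robust training, since the oscillations described here survive any reduction of the learning rate. Convergence of training does not by itself certify robustness.

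## References

[1] K. Arrow, H. Block, L. Hurwicz. On the stability of the competitive equilibrium, II. *Econometrica*, 1959.

[2] M.-F. Balcan, R. Pukdee, P. Ravikumar, H. Zhang. Nash equilibria and pitfalls of adversarial training in adversarial robustness games. *AISTATS*, 2023.

[3] J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Math. Program.*, 2021.

[4] D. Boyd. The power method for $\ell^p$ norms. *Linear Algebra Appl.*, 1974.

[5] E. Coddington, N. Levinson. *Theory of Ordinary Differential Equations*. McGraw-Hill, 1955.

[6] Y. Feng, A. Paudice. Adversarial training with large step sizes: implicit bias, optimization, and sharpness. arXiv:2611.08457, 2026.

[7] R. Gao, T. Cai, H. Li, L. Wang, C.-J. Hsieh, J. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.

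[8] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[9] M. Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Commun. Stat. Simul. Comput.*, 1989.

[10] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.

[11] F. Latorre, I. Krawczuk, L. Dadi, T. Pethick, V. Cevher. Finding actual descent directions for adversarial training. *ICLR*, 2023.

[12] A. Lewis, H. Sendov. Nonsmooth analysis of singular values. Part I: Theory. *Set-Valued Anal.*, 2005.

[13] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

[14] T. Miyato, S. Maeda, M. Koyama, S. Ishii. Virtual adversarial training: a regularization method for supervised and semi-supervised learning. *IEEE TPAMI*, 2018.

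[15] J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[16] D. Reeb, M. Wolf. Tight bound on relative entropy by entropy difference. *IEEE Trans. Inf. Theory*, 2015.

[17] K. Roth, Y. Kilcher, T. Hofmann. Adversarial training is a form of data-dependent operator norm regularization. *NeurIPS*, 2020.

[18] Y. Wang, X. Ma, J. Bailey, J. Yi, B. Zhou, Q. Gu. On the convergence and robustness of adversarial training. *ICML*, 2019.

[19] S. Zuo et al. Adversarial regularization as Stackelberg game: an unrolled optimization approach. *EMNLP*, 2021.

## 7 Appendix

**Sections 7.1–7.3** analyze the Euclidean attack, and **Section 7.4** treats the other eight pairs. **Section 7.5** constructs oscillations. The results of Section 4 are proved in **Sections 7.6–7.8**. The letter $C$ denotes absolute constants that may change from line to line.

We use four standard facts.

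- *Von Neumann.* $\langle A,B\rangle\le\sigma(A)^\top\sigma(B)$ for decreasingly ordered singular values. Also, $\phi\circ\sigma$ is a norm whenever $\phi$ is a norm invariant under signed permutations.
- *Lewis and Sendov [12].* If $\phi$ is invariant under signed permutations and $C^1$ near $\sigma(J)$, then $\phi\circ\sigma$ is differentiable at $J=U\operatorname{diag}(\sigma)V^\top$ with gradient $U\operatorname{diag}(\nabla\phi)V^\top$.
- *Harris [8].* Two bounded functions of independent real variables, monotone in opposite directions in each variable, have nonpositive covariance.
- *Poincaré–Bendixson [5].* A nonempty compact limit set of a planar Lipschitz flow that contains no equilibrium is a periodic orbit.

### 7.1 Spectral Form of the Update

Let $p=q=2$, $1\le k<\infty$, $m=4k$ and $s=m+2$. Write $J=U\operatorname{diag}(\sigma)V^\top\neq0$, and put
$$P_i=\frac{\sigma_i^mg_i^2}{\sum_j\sigma_j^mg_j^2},\qquad \gamma^2=\sum_i\sigma_i^2P_i,\qquad \tilde P_i=\frac{\sigma_i^sg_i^2}{\sum_j\sigma_j^sg_j^2}=\frac{\sigma_i^2P_i}{\gamma^2}.$$

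**Lemma 1 (Spectral Form).** $G_k(J)=U\operatorname{diag}(F(\sigma))V^\top$, where $F_i=\mathbf E[h'(\gamma)(P_i\tilde P_i)^{1/2}]$. Moreover,
$$(P_i\tilde P_i)^{1/2}=\sigma_iP_i/\gamma=\gamma\,\partial_i\log N_g(\sigma).\tag{4}$$

*Proof.* The vector $v_k$ is the normalization of $(J^\top J)^kv_0$, so we may take $v_0$ Gaussian, with $V^\top v_0=g$. Then
$$v_k=V\big(\operatorname{sign}(g_i)P_i^{1/2}\big)_i,\qquad u_{k+1}=U\big(\operatorname{sign}(g_i)\tilde P_i^{1/2}\big)_i,\qquad\|Jv_k\|_2=\gamma.$$
Averaging over the signs removes the off-diagonal terms in Eq. 2. Eq. 4 follows from the definitions. ∎

### 7.2 The Weights of a Random Start

Let $a\in\mathbb R^r$ be a positive probability vector. Put $S=\sum_ia_ig_i^2$ and $P_i=a_ig_i^2/S$, which agrees with Section 7.1 when $a_i\propto\sigma_i^m$. Define
$$w_i=\mathbf EP_i,\qquad c_{ij}=\mathbf EP_iP_j,\qquad y_i=-\log a_i\ge0,\qquad L=\log r.$$
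Given $g$, draw indices $I,I'$ independently from $P$. The pair has law $(c_{ij})$ and marginals $w$.

**Lemma 2 (Weight Lemma).** For all $i,j$ and $t\ge0$:

(a) $w_i\ge a_i/3$ and $c_{ij}\ge w_iw_j/3$.

(b) $\Pr(y_I\ge L+t)\le2e^{-t/2}$ and $\Pr(y_{I'}\ge y_i+L+t\mid I=i)\le2e^{-t/2}$.

*Proof.* **First part.** By Cauchy–Schwarz, $\mathbf E[g_i^2/S]\ge1/\mathbf E[g_i^2S]=1/(1+2a_i)$. This gives the bound on $w_i$.

For $t>0$ let $b_i(t)=ta_i/(1+2ta_i)$ and $d\nu=\prod_l(1+2ta_l)^{-1/2}\,dt/t$. Put $e_{ij}=\int b_ib_j\,d\nu$. Writing $S^{-1}=\int_0^\infty e^{-tS}dt$ and $S^{-2}=\int_0^\infty te^{-tS}dt$ and integrating out $g$ gives
$$w_i=\int b_i\,d\nu,\qquad c_{ij}=e_{ij}\ \ (i\ne j),\qquad c_{ii}=3e_{ii}.\tag{5}$$
Say $a_1$ is the largest entry. Then $b_i$ and $b_j/b_1$ are nondecreasing in $t$, so they are nonnegatively correlated under the probability measure $b_1d\nu/w_1$. This reads $e_{ij}\ge e_{i1}w_j/w_1$. Applying it twice gives $e_{ij}\ge e_{11}w_iw_j/w_1^2$. Finally, $e_{11}=\mathbf EP_1^2/3\ge w_1^2/3$.

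**Second part.** For an index set $A$, let $S_A=\sum_{l\in A}a_lg_l^2$ and $a(A)=\sum_{l\in A}a_l$. For disjoint $A,B$, the ratio $S_A/(S_A+S_B)$ is concave in $S_A$ and convex in $S_B$. Also, $S_B$ is a convex combination of the variables $a(B)g_l^2$. Two applications of Jensen's inequality give
$$\mathbf E\frac{S_A}{S_A+S_B}\le\mathbf E\frac{a(A)}{a(A)+a(B)g_1^2}\le\sqrt{\frac{\pi\,a(A)}{2\,a(B)}},\tag{6}$$
where the last step bounds the Gaussian density by $(2\pi)^{-1/2}$.

The set $A=\{l:y_l\ge L+t\}$ has $a(A)\le e^{-t}$. If $e^{-t}\le1/4$, Eq. 6 with $B=A^c$ proves the first claim. Otherwise that claim is trivial.

The set $A=\{l:y_l\ge y_i+L+t\}$ omits $i$ and has $a(A)\le a_ie^{-t}$. The weight $P_i$ increases in $g_i^2$ and decreases in every other $g_l^2$, while $S_A/(S_A+a_ig_i^2)$ does the opposite. By Harris's inequality and Eq. 6,
$$\Pr(I=i,\ I'\in A)\le\mathbf E\Big[P_i\frac{S_A}{S_A+a_ig_i^2}\Big]\le w_i\sqrt{\pi/2}\;e^{-t/2}.\qquad∎$$

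Part (a) gives a Poincaré inequality that is uniform in $a$ and $r$:
$$\mathcal E(\xi):=\tfrac12\mathbf E(\xi_I-\xi_{I'})^2\ge\tfrac13\operatorname{Var}(\xi_I)\qquad(\xi\in\mathbb R^r).\tag{7}$$

### 7.3 Variance Lemma

The threshold is governed by $\mathcal V(a)=\frac12\mathbf E(y_I-y_{I'})^2$. Put $\ell=\log L$, so that $4k_*=L^2/4-L\ell/2$.

**Lemma 3 (Variance Lemma).** Every $a$ satisfies $\mathcal V(a)\le4k_*+CL$. Some $a$ that is constant on each of two blocks satisfies $\mathcal V(a)\ge4k_*-CL$.

*Proof.* Lemma 2(b) gives $\mathbf E[y_I(y_I-L)_+]\le CL$ and $\mathcal V\le\mathbf Ey_I^2\le CL^2$. Both claims thus hold for bounded $r$ after enlarging $C$. We assume $r$ is large, so that $0<\ell\le L/30$.

**Upper bound.** If $\mathbf Ey_I\le L/5$, then
$$\mathcal V\le\mathbf Ey_I^2\le L\,\mathbf Ey_I+CL\le L^2/5+CL\le4k_*+CL.$$
So assume $\mathbf Ey_I>L/5$. With $\bar y=\sum_iP_iy_i$, the law of total variance gives $\mathcal V=\operatorname{Var}(y_I)-\operatorname{Var}(\bar y)$.

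Let $\mathcal H=\{i:y_i<\ell\}$. For $i\in\mathcal H$, Lemma 2(a) gives $\ell-y_i=\log(La_i)\le\log(3Lw_i)$. We bound the variance by the second moment about $(L+\ell)/2$ and discard the nonpositive contribution of $\ell\le y_I\le L$:
$$\operatorname{Var}(y_I)\le\frac{(L-\ell)^2}4+\mathbf E[(y_I-\ell)(y_I-L)]\le\frac{(L-\ell)^2}4+CL+\sum_{i\in\mathcal H}Lw_i\log(3Lw_i).$$

The last sum is offset by the fluctuations of $\bar y$. Gaussian integration by parts gives
$$\mathbf E[\bar y\,(1-g_i^2)]=-\mathbf E[g_i\,\partial_{g_i}\bar y]=2\,\mathbf E[P_i(\bar y-y_i)]=2\Big(\sum_jc_{ij}y_j-w_iy_i\Big).$$
For $i\in\mathcal H$, Lemma 2(a) bounds this below by $2w_i(\frac13\mathbf Ey_I-\ell)\ge Lw_i/15$. The variables $(1-g_i^2)/\sqrt2$ are centered and orthonormal. Bessel's inequality therefore gives $\operatorname{Var}(\bar y)\ge\sum_{i\in\mathcal H}(Lw_i)^2/450$, and so
$$\mathcal V\le\frac{(L-\ell)^2}4+CL+\sum_{i\in\mathcal H}Lw_i\Big(\log(3Lw_i)-\frac{Lw_i}{450}\Big).$$
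The bracket is bounded above by an absolute constant, $\sum_iw_i=1$ and $\ell^2\le L$. This proves the upper bound.

**Lower bound.** Split $r=r_1+r_2$, and let $a$ be proportional to $1/(r_j+2)$ on block $j$. Let $X_j=\chi^2_{r_j}/(r_j+2)$ be independent. Then
$$\mathcal V=\mathbf E\Big[\frac{X_1X_2}{(X_1+X_2)^2}\Big]\log^2\frac{r_2+2}{r_1+2}.$$
Under the law reweighted by $X_1X_2$, each $X_j$ has mean one. Jensen's inequality for $t^{-2}$ under this law gives
$$\mathcal V\ge\frac{r_1r_2}{4(r_1+2)(r_2+2)}\,\log^2\frac{r_2+2}{r_1+2}.\tag{8}$$
For $r_1=\lceil L\rceil$ this is at least $(\frac14-C/L)(L-\ell-C)^2\ge4k_*-CL$. ∎

### 7.4 The Non-Euclidean Pairs

Let $(p,q)\ne(2,2)$, and restrict to matrices supported on the top left $2\times2$ block. Only the first two coordinates of $v_0$ matter, and their density depends only on their $\ell_p$ norm.

The matrix $T=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ satisfies $\|Tz\|_\infty=\|z\|_1$. Each half-step of Eq. 1 maximizes a linear function over a unit ball, so in the absence of ties it commutes with isometries. Replacing $J$ by $JT$ thus turns $p=\infty$ into $p=1$, and replacing $J$ by $TJ$ turns $q=1$ into $q=\infty$. These substitutions preserve $\langle G_k,dJ\rangle$ and Frobenius orthogonality. Ties have probability zero in all computations below.

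Three pairs remain. The ratio $\rho=v_{0,1}/v_{0,2}$ has density $\frac12(1+|\rho|)^{-2}$ for $p=1$ and is standard Cauchy for $p=2$. For $a\in[2,3]$ and $c\in[0,\frac14]$, consider the following matrices and events.

| $(p,q)$ | $J(a,c)$ | Event | Probability $\kappa(a,c)$ |
|---|---|---|---|
| $(1,\infty)$ | $\left(\begin{smallmatrix}a&c\\0&1\end{smallmatrix}\right)$ | $\lvert a\rho+c\rvert<1$ | $1-\frac{a(a+1)}{(a+1)^2-c^2}$ |
| $(2,\infty)$ | $\left(\begin{smallmatrix}a\sqrt{1-c^2}&ac\\0&1\end{smallmatrix}\right)$ | $a\lvert\rho\sqrt{1-c^2}+c\rvert<1$ | $\frac1\pi\arctan\frac{2a\sqrt{1-c^2}}{a^2-1}$ |
| $(1,2)$ | $\left(\begin{smallmatrix}a&c\\0&\sqrt{1-c^2}\end{smallmatrix}\right)$ | $\lvert a^2\rho+ac\rvert<\lvert ac\rho+1\rvert$ | $\frac12-\frac{a^4-1}{2((a^2+1)^2-4a^2c^2)}$ |

Each event confines $\rho$ to an interval, and integrating its density gives the last column. On the event, $v_1=\pm e_2$ and the gain is $1$. Off the event the gain is $a$, with $v_1=\pm e_1$ for $p=1$ and $v_1=\pm(\sqrt{1-c^2},c)$ for $p=2$. Since $ac<1$, all of these are fixed points of Eq. 1. The form $u_2^\top(dJ)v_1$ equals $0$ on the event and $da$ off it. Hence, for every $1\le k\le\infty$,
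$$\langle G_k,dJ\rangle=(1-\kappa(a,c))\,h'(a)\,da.\tag{9}$$

For $J=\operatorname{diag}(z_1,z_2)$ the attack likewise stays at $\pm e_1$ or $\pm e_2$ after one step. With $t=|z_2/z_1|$, the second outcome has probability $\kappa(t)=t/(1+t)$, $\frac2\pi\arctan t$ and $t^2/(1+t^2)$ in the three cases. For the norm loss this gives
$$G_k(J)=\operatorname{diag}\big(\operatorname{sign}(z_1)(1-\kappa(t)),\ \operatorname{sign}(z_2)\kappa(t)\big).\tag{10}$$

### 7.5 Oscillation Lemma

Let $h(t)=t^\beta/\beta$ with $\beta\in\{1,2\}$. Given nonzero Frobenius-orthogonal matrices $E_1,E_2$, put
$$K_i(z)=\langle G_k(z_1E_1+z_2E_2),E_i\rangle,\qquad H=\operatorname{diag}(\|E_1\|_F^2,\|E_2\|_F^2).$$
The field $K$ is positively homogeneous of degree $\beta-1$.

**Lemma 4 (Oscillation Lemma).** Assume the following.

1. Away from $0$, $K$ is continuous and $K_i$ has the sign of $z_i$.
2. On the open positive quadrant, $K$ is $C^1$ and $\partial_jK_i\le0$ for $j\ne i$.
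3. For some $\bar z>0$, $\lambda>0$ and $\xi$, the matrix $B=H+\lambda\nabla K(\bar z)$ satisfies $\xi^\top B\xi<0$.
4. If $\beta=1$, then $\|K\|_1\le1$ everywhere and $\|H\bar z+\lambda K(\bar z)\|_1>\lambda$.

Then some two-parameter least-squares problem has a unique equilibrium, which is repelling, and all other solutions are bounded and do not converge. If $K$ is Lipschitz, they approach nonconstant periodic orbits.

*Proof.* Put $b=H\bar z+\lambda K(\bar z)>0$. Take $J_\theta=z_1E_1+z_2E_2$ with $z=A\theta$, for an invertible $A$ chosen below, and target $z^*=H^{-1}b$. Eq. 3 becomes
$$\dot\theta=-A^\top\Phi(z),\qquad\Phi(z)=Hz+\lambda K(z)-b.$$
Solutions are bounded, since $\theta^\top\dot\theta\le-z^\top Hz+z^\top b$.

*The origin.* Near $z=0$ we have $\Phi_1+\Phi_2\le-c<0$. This follows from continuity if $\beta=2$ and from assumption 4 if $\beta=1$. The linear function $(A^{-1}\mathbf 1)^\top\theta$ then grows at rate at least $c$. So the origin is neither an equilibrium nor a limit.

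*Uniqueness.* We use the classical gross substitutes argument, cf. [1]. By assumption 1, any zero of $\Phi$ is positive. Given two distinct zeros, label them so that $t=\max_iz_i'/z_i>1$, and let $i$ attain the maximum. Assumption 2 and homogeneity give $K_i(z')\ge K_i(tz)\ge K_i(z)$. Then $\Phi_i(z')>\Phi_i(z)$, a contradiction. So $\bar z$ is the only zero.

*Instability.* Euler's identity gives $B\bar z=H\bar z+\lambda(\beta-1)K(\bar z)>0$. As $B_{12},B_{21}\le0$, this means $B_{11}\bar z_1>|B_{12}|\bar z_2$ and $B_{22}\bar z_2>|B_{21}|\bar z_1$. Hence $\det B>0$. Let the columns of $A$ be $\xi$ and a sufficiently short vector independent of $\xi$. The linearization $-A^\top BA$ then has positive trace and determinant, so both eigenvalues have positive real part.

The equilibrium is therefore in the limit set of no other solution. A nonzero limit of a solution must be a zero of $\Phi$, so no other solution converges. The last claim is Poincaré–Bendixson. ∎

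### 7.6 Proof of Theorem 1 and Proposition 4

**Necessity.** Let $(p,q)\ne(2,2)$. In each row of the table, $\kappa$ is strictly decreasing in $c$, and $h'>0$. By Eq. 9, the integral of $\langle G_k,dJ\rangle$ around the rectangle $[2,3]\times[0,\frac14]$ is nonzero. So there is no regularizer.

Let $p=q=2$ and $k<\infty$. Put $\varphi(t)=th'(t)$ and consider $J=\operatorname{diag}(e^{a+b},e^a,0,\dots,0)$ with $b>0$. Lemma 1 gives
$$\langle G_k,dJ\rangle=\mathbf E[\varphi(\gamma)]\,da+\mathbf E[\varphi(\gamma)\tilde P_1]\,db.$$
We have $\partial_a\log\gamma=1$, $\partial_a\tilde P_1=0$ and $\partial_b\log\gamma=\frac s2\tilde P_1-\frac m2P_1$. If a regularizer exists, its mixed partials agree, which says
$$\tfrac m2\,\mathbf E\big[\gamma\varphi'(\gamma)(\tilde P_1-P_1)\big]=0.$$
Almost surely $\tilde P_1>P_1$ and $\gamma\in[e^a,e^{a+b}]$. So the continuous function $\varphi'$ has a zero in every interval and vanishes identically. Thus $h=c_1\log+c_0$.

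**Sufficiency.** Let $p=q=2$ and $k=\infty$. By Lemma 1, $G_\infty(J)$ is $h'(\sigma_{\max})$ times a subgradient $M$ of $\sigma_{\max}$ at $J$. Along a smooth path, the subgradient inequality gives $\frac d{dt}\sigma_{\max}=\langle M,\dot J\rangle$ wherever the derivative exists. Since $\sigma_{\max}$ is Lipschitz, $h(\sigma_{\max})$ is a regularizer.

Let $k<\infty$ and $h=\log$, and put $\Lambda(\sigma)=\mathbf E\log N_g(\sigma)$. We have $|\partial_iN_g|\le|g_i|^{2/s}$ and $N_g\ge|\sigma_j||g_j|^{2/s}$, with $2/s\le1/3$. By dominated convergence, $\Lambda$ is $C^1$ on $\mathbb R^r\setminus\{0\}$ and can be differentiated under the expectation. Lemma 1 gives $F=\nabla\Lambda$, so $G_k=\nabla\log\|J\|_{[k]}$ by [12].

**The norm.** For $\sigma>0$, use Section 7.2 with $a_i\propto\sigma_i^s$. Then
$$\sigma_i\partial_i\Lambda=w_i,\qquad\sigma_i\sigma_j\partial_i\partial_j\Lambda=s(\delta_{ij}w_i-c_{ij})-\delta_{ij}w_i.$$
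The second derivative of $e^\Lambda$ in the direction $(\sigma_i\xi_i)_i$ is therefore $e^\Lambda\big(s\,\mathcal E(\xi)-\operatorname{Var}(\xi_I)\big)$. It is nonnegative by Eq. 7, as $s\ge6$. So $e^\Lambda$ is convex and coordinatewise nondecreasing on the orthant. It is also homogeneous, positive away from $0$ and invariant under signed permutations. Hence it is a norm, and so is $\|\cdot\|_{[k]}$.

Next, $s\log(\|J\|_{[k]}/\|J\|_{S_s})=\mathbf E\log S$. Concavity of the logarithm gives $0\ge\mathbf E\log S\ge\mathbf E\log g_1^2=-1.27\ldots>-\log4$. The rank two claim follows in polar coordinates from the classical integral
$$\frac1{2\pi}\int_0^{2\pi}\log(A^2\cos^2t+B^2\sin^2t)\,dt=2\log\frac{A+B}2,$$
with $A=\sigma_1^{2k+1}$ and $B=\sigma_2^{2k+1}$. ∎

**Proposition 4.** The gains multiply to $\|J(J^\top J)^kv_0\|_2$, so $\bar\gamma=N_{V^\top v_0}(\sigma)$. The rescaled update is $(\bar\gamma^\beta/\gamma)u_{k+1}v_k^\top$. As in Lemma 1, its mean is diagonal in the singular bases, with entries $\mathbf E[\bar\gamma^\beta\partial_i\log\bar\gamma]=\partial_i\mathbf E\bar\gamma^\beta/\beta$. By [12] it is the gradient of $\mathbf E\bar\gamma^\beta/\beta$.

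Rotation invariance and homogeneity in $v_0$ make this a positive constant times $\mathbf EN_g^\beta$. Almost every $N_g$ is a norm, so $(\mathbf EN_g^\beta)^{1/\beta}$ is a norm invariant under signed permutations. Jensen's inequality gives both comparisons. ∎

### 7.7 Proof of Theorem 2

We apply Lemma 4 with $E_i=e_ie_i^\top$, taken in the coordinates of Section 7.4 when $(p,q)\ne(2,2)$. The matrices $\pm E_1\pm E_2$ have operator norm one, so $\|K\|_1\le1$.

Let $(p,q)\ne(2,2)$. Eq. 10 gives assumptions 1 and 2, and on the positive quadrant
$$\xi^\top\nabla K\,\xi=\frac{\kappa'(t)}{z_1}(\xi_1-\xi_2)(t\xi_1-\xi_2).$$
This is negative for $\bar z=(3,1)$ and $\xi=(2,1)$, so assumption 3 holds for large $\lambda$. Assumption 4 holds because $\|K(\bar z)\|_1=1$.

Let $p=q=2$ and $k<\infty$. Then $K_i=\operatorname{sign}(z_i)\mathbf E(P_i\tilde P_i)^{1/2}$. Both weights decrease in the other singular value, which gives assumptions 1 and 2. Put $\Gamma(t)=1-\|K(1+t,t)\|_1$. By Cauchy–Schwarz, $\Gamma(t)>0$ for $t>0$, since $P\ne\tilde P$ almost surely. Also $\Gamma(t)\to0$ as $t\to0$. So $(\log\Gamma)'$ is unbounded above on $(0,1)$, and some $t$ has $\Gamma'(t)>2\Gamma(t)$.

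Take $\bar z=(1+t,t)$, $\xi=(1,1)$ and $2/\Gamma'(t)<\lambda<1/\Gamma(t)$. Then
$$\xi^\top B\xi=2-\lambda\Gamma'(t)<0,\qquad\|\bar z+\lambda K(\bar z)\|_1=1+2t+\lambda-\lambda\Gamma(t)>\lambda.\qquad∎$$

### 7.8 Proof of Main Theorem

For the squared loss, Lemma 1 gives $F_i=\sigma_iw_i$ with $a_i\propto\sigma_i^m$. This field is continuous on the closed orthant. For $\sigma>0$ we have $\sigma_j\partial_jw_i=m(\delta_{ij}w_i-c_{ij})$ and $\sigma_i/\sigma_j=e^{(y_j-y_i)/m}$. Define
$$D=|y_I-y_{I'}|,\qquad\|\xi\|^2=\mathbf E\xi_I^2,\qquad\Delta(\xi,\zeta)=\mathbf E\big[(\cosh(D/m)-1)\,\xi_I\zeta_{I'}\big].$$
Symmetrizing the derivative of $F$ gives
$$\begin{aligned}Q(\xi):=\xi^\top\nabla F\,\xi&=(m+1)\|\xi\|^2-m\,\mathbf E[\cosh(D/m)\,\xi_I\xi_{I'}]\\&=\|\xi\|^2+m\,\mathcal E(\xi)-m\,\Delta(\xi,\xi).\end{aligned}\tag{11}$$

**Part (i).** Since $L^2/8-L\ell/2\ge-L$, the hypothesis gives $m\ge L^2/8+(4C_0-1)L$. For large $C_0$, in particular, $m\ge\max(8,L)$.

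*Bounding $\Delta$.* For $t\ge L$, Cauchy–Schwarz and Lemma 2(b) give
$$\mathbf E\big[|\xi_I\zeta_{I'}|\,\mathbf 1\{y_{I'}\ge y_I+t\}\big]\le\sqrt2\,e^{-(t-L)/4}\|\xi\|\|\zeta\|.$$
By symmetry, for all $t\ge0$,
$$\mathbf E\big[|\xi_I\zeta_{I'}|\,\mathbf 1\{D\ge t\}\big]\le\eta(t)\|\xi\|\|\zeta\|,\qquad\eta(t)=\min\big(1,3e^{-(t-L)/4}\big).$$
Because $m\ge\max(8,L)$ and $L\ge\log2$, we have $\int_0^\infty t^je^{t/m}\eta(t)\,dt\le CL^{j+1}$ for $j=1,3$. Now write $\cosh(D/m)-1=\frac1m\int_0^D\sinh(t/m)\,dt$, and use $\sinh x\le xe^x$ and $\sinh x\le x+x^3e^x$. This yields
$$|\Delta(\xi,\zeta)|\le\delta\|\xi\|\|\zeta\|\quad\text{with }\delta=\frac{CL^2}{m^2},\qquad\quad\Delta(\mathbf 1,\mathbf 1)\le\frac{\mathcal V}{m^2}+\frac{CL^4}{m^4}.\tag{12}$$
These constants do not depend on $C_0$, so $\delta\le1/6$ for large $C_0$.

*Monotonicity of $F$.* Write $\xi=t\mathbf 1+\zeta$ with $\mathbf E\zeta_I=0$. Eqs. 7, 11 and 12 give
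$$\begin{aligned}Q(\xi)&\ge t^2\big(1-m\Delta(\mathbf 1,\mathbf 1)\big)-2m\delta|t|\,\|\zeta\|+\tfrac m6\|\zeta\|^2\\&\ge t^2\big(1-m\Delta(\mathbf 1,\mathbf 1)-6m\delta^2\big)\\&\ge\frac{t^2}m\Big(m-\mathcal V-\frac{CL^4}{m^2}\Big).\end{aligned}$$
Here $L^4/m^2\le64$, and Lemma 3 gives $m-\mathcal V\ge(4C_0-C)L$. So $Q\ge0$ for large $C_0$. Thus $F$ is monotone on the open orthant, and by continuity on its closure.

*Monotonicity of $G_k$.* By Eq. 5 and continuity, $\sigma_i\ge\sigma_j$ implies $F_i\ge F_j\ge0$. Let $J,J'$ have decreasingly ordered singular values $\sigma,\sigma'$. Then $F(\sigma)$ and $F(\sigma')$ are the ordered singular values of $G_k(J)$ and $G_k(J')$. Von Neumann's inequality, applied to the two cross terms, gives
$$\langle G_k(J)-G_k(J'),J-J'\rangle\ge(F(\sigma)-F(\sigma'))^\top(\sigma-\sigma')\ge0.$$

The negative of the right side of Eq. 3 is now continuous and $\mu$-strongly monotone. It therefore has a unique zero $\bar\theta$, and $\frac d{dt}\|\theta-\bar\theta\|_2^2\le-2\mu\|\theta-\bar\theta\|_2^2$.

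**Part (ii).** For large $C_0$, Lemma 3 provides a two-block vector $a$ with $\mathcal V(a)>m$. At $\sigma_i=a_i^{1/m}$, Eq. 11 and $\cosh x-1\ge x^2/2$ give
$$Q(\mathbf 1)\le1-\mathcal V/m<0.$$
So $G_k$ is not monotone.

Let $E_1,E_2$ be the diagonal $0$–$1$ matrices of the two blocks, of sizes $r_1,r_2$. Then $K(z)=(z_1W,\ z_2(1-W))$, where
$$W=\mathbf E\frac{X_1}{X_1+X_2},\qquad X_j=z_j^m\chi^2_{r_j}\ \text{ independent}.$$
Assumptions 1 and 2 of Lemma 4 follow from this formula. Let $\bar z$ consist of the two block values of $\sigma$, and let $\xi=(1,1)$. Then $\xi^\top\nabla K(\bar z)\xi=Q(\mathbf 1)<0$, so assumption 3 holds for large $\lambda$.

It remains to check that $K$ is Lipschitz. Off the axes, put $t=\min(|z_1/z_2|,|z_2/z_1|)$. Eq. 6 gives
$$|z_j\partial_jW|=m\,\mathbf E\frac{X_1X_2}{(X_1+X_2)^2}\le m\min(W,1-W)\le m\sqrt{\pi r/2}\;t^{m/2}.$$
Since $m\ge4$, every $|z_i\partial_jW|\le|z_j\partial_jW|/t$ is bounded. So $K$ is continuous with bounded derivatives off the axes, and hence Lipschitz. Lemma 4 now gives the periodic orbits. ∎
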